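\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\lmax}{\lambda_{\max}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}

\begin{document}
\title{A note on the efficiency of principal component regression relative to its oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much prediction accuracy is lost by having to estimate the principal components. For a Gaussian design with an arbitrary covariance operator, we compare the risk of principal component regression (PCR) with that of the best regression on leading population components. For a generic slope, the upper limit of the ratio is an explicit constant that measures how the inverse square roots of the eigenvalues cluster. No estimator that is ignorant of the eigenvectors has a smaller constant. This gives a necessary and sufficient condition for PCR to match the oracle, as well as the critical eigenvalue spacing. The main tool is a bias bound valid for all sample sizes and all spectra.
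\end{abstract}

\section{Introduction}
\subsection{Model}
Consider $n$ independent observations $(Y_i,X_i)$ from the linear model
\[
Y=\langle f,X\rangle+\epsilon .
\]
The slope $f$ lies in an infinite-dimensional separable Hilbert space $\HH$, and $\epsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$ known. Unless stated otherwise, $X$ is centered Gaussian. Its covariance operator $\Sigma$ has summable eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and a fixed orthonormal eigenbasis $u_1,u_2,\dots$. Nothing else is assumed about the eigenvalues.

PCR regresses the responses on the leading eigenvectors of the sample covariance operator. Wahl \cite{W18} compared it with the oracle that regresses on $u_1,\dots,u_d$, and showed under eigenvalue conditions that the two obey the same worst-case bounds over source classes. We ask for the exact form of this comparison. \emph{For which spectra is PCR as good as the oracle for each individual slope, and how large is the loss otherwise?}

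The answer is read off from the numbers
\[
\rho_k=\lambda_k^{-1/2}.
\]
First-order perturbation theory suggests why. If $\lambda_k$ is slightly smaller than $\lambda_d$, then the coefficient $\langle f,u_d\rangle$ leaks into the $k$th empirical component. Omitting that component costs about $\langle f,u_d\rangle^2/(4n(\rho_k-\rho_d)^2)$, and fitting it costs $\sigma^2/n$. The sample size cancels from this comparison. We prove that the resulting count of components gives the exact loss for every spectrum, including those for which the perturbation expansion fails, and that no other estimator avoids this loss.

Minimax rates for PCR under spacing conditions go back to Hall and Horowitz \cite{HH07}, and sharp minimax constants in the functional linear model to Meister \cite{M11}. Brunel, Mas, and Roche \cite{BMR16} prove oracle inequalities for a data-driven dimension, up to constant factors and under decay assumptions. Hucker and Wahl \cite{HW22} obtain the worst-case oracle bound under an effective rank condition. In proportional asymptotics, the risks of the oracle and of PCR are computed in \cite{XH19} and \cite{GR24}, respectively. The closest work is that of Kim, Fu, Bartlett, Lee, and Wu \cite{K26}, who give upper and lower bounds on the risk of PCR for individual slopes. Their bounds hold up to constant factors and leave open the contribution of eigenvalues within a fixed relative distance of the cut-off. Our question is decided inside this window, at relative distances of order $\lambda_d^{1/2}$.

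\subsubsection*{Further notation}
We write $f_k=\langle f,u_k\rangle$, $\|g\|_\Sigma^2=\langle g,\Sigma g\rangle$, $S_ng=(\langle g,X_i\rangle)_{i\le n}$ and $\|g\|_n^2=|S_ng|^2/n$, where $|\cdot|$ is the Euclidean norm. The operator norm is $\|\cdot\|_\infty$, and $(g\otimes h)x=\langle h,x\rangle g$. The vectors of responses and errors are $\mathbf Y$ and $\boldsymbol\epsilon$. The orthogonal projection onto $U_d=\operatorname{span}(u_1,\dots,u_d)$ is $P_{\le d}$, and $P_{>d}=I-P_{\le d}$. A centered design is called sub-Gaussian if $\|\langle g,X\rangle\|_{\psi_2}/\|g\|_\Sigma$ is bounded over $g\ne0$.

\subsection{Principal component regression}
Let $\hat\lambda_1\ge\hat\lambda_2\ge\dots$ and $\hat u_1,\hat u_2,\dots$ be the eigenvalues and eigenvectors of $\hat\Sigma=S_n^*S_n/n$, with associated projections $\hat P_{\le d}$ and $\hat P_{>d}$. Choose an orthonormal basis $(\hat v_a)$ of $\R^n$ with $S_n\hat u_a=(n\hat\lambda_a)^{1/2}\hat v_a$. For $0\le d\le\hat N:=\#\{j:\hat\lambda_j\ge1/n\}$, let $\hat f_d$ be the least squares estimator on $\operatorname{span}(\hat u_1,\dots,\hat u_d)$. We select the dimension by Mallows' criterion:
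\[
\hat f=\hat f_{\hat d},\qquad \hat d\in\operatorname*{arg\,min}_{0\le d\le\hat N}\big\{|\mathbf Y-S_n\hat f_d|^2+2\sigma^2d\big\}.
\]
Competing estimators $T$ may use $\sigma$ and the eigenvalues. To express that they do not know the eigenvectors, we define
\[
R_n(T,f)=\sup_O\ \E_{O\Sigma O^*,\,Of}\,\|T-Of\|^2_{O\Sigma O^*},
\]
where $O$ ranges over the orthogonal operators on $\HH$ and the subscripts of $\E$ indicate the covariance and the slope. For an orthogonally equivariant method, such as PCR or ridge regression, this is just the risk $\E\|T-f\|_\Sigma^2$.

\subsection{The oracle estimator}
Put $B_d(f)=\sum_{k>d}\lambda_kf_k^2$. The variable $\langle P_{>d}f,X\rangle+\epsilon$ is independent of $P_{\le d}X$. By the formula for the mean of an inverse Wishart matrix, least squares on the best of the spaces $U_d$ therefore has risk
\[
R_n^*(f)=\min_{0\le d\le n-2}\Big\{B_d(f)+\big(\sigma^2+B_d(f)\big)\frac{d}{n-d-1}\Big\}.
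\]
We also use $R_n^\circ(f)=\min_{d\ge0}\{B_d(f)+\sigma^2d/n\}$. Since $R_n^\circ(f)\to0$, its minimisers are $o(n)$, and so $R_n^\circ(f)\le R_n^*(f)\le(1+o(1))R_n^\circ(f)$. We call $f$ \emph{nonparametric} if infinitely many $f_k$ are non-zero. In that case the minimisers tend to infinity, and $nR_n^\circ(f)\to\infty$.

\subsection{Main results}
For $d\ge1$ and $t>0$, define
\[
D_d(t)=d+\sum_{k>d}\min\Big\{1,\frac{t^2}{(\rho_k-\rho_d)^2}\Big\},
\]
where a summand equals one if $\rho_k=\rho_d$. The sum is finite because
\begin{equation}\label{EqFar}
(\rho_k-\rho_d)^{-2}\le4\lambda_k\qquad\text{whenever }\rho_k\ge2\rho_d.
\end{equation}
For a source exponent $s\ge0$, let
\[
\Lambda_s=\lim_{t\downarrow0}\ \limsup_{d\to\infty}\frac{D_d(t\lambda_d^s)}{d}\ \in[1,\infty].
\]
The limit exists by monotonicity in $t$. The case $s=0$ places no restriction on the slope.

\begin{thm}\label{ThmMain}
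Let $s\ge0$.

(a) For every nonparametric $f=\Sigma^sh$ with $h\in\HH$, we have
\[
\limsup_{n\to\infty}\frac{R_n(\hat f,f)}{R_n^*(f)}\le\Lambda_s.
\]

(b) For every sequence of estimators $(T_n)$, there is a dense $G_\delta$ set of $h\in\HH$ such that $f=\Sigma^sh$ is nonparametric and
\[
\limsup_{n\to\infty}\frac{R_n(T_n,f)}{R_n^*(f)}\ge\Lambda_s.
\]
\end{thm}

Thus equality holds in (a) for a generic slope. PCR is asymptotically as good as the oracle for all nonparametric $f\in\Sigma^s\HH$ if and only if $\Lambda_s=1$, and it is within a constant factor for all of them if and only if $\Lambda_s<\infty$. Section \ref{SecAppl} evaluates $\Lambda_s$ in examples. For instance, if $\lambda_j\asymp j^{-\alpha}$, then the spacing condition $\lambda_j-\lambda_{j+1}\ge cj^{-\beta}$ guarantees $\Lambda_0=1$ exactly when $\beta\le1+3\alpha/2$.

There is also a finite-sample version, which is uniform in $\Sigma$. For a sequence $T=(T_n)$, put
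\[
\mathcal C(T)=\sup_{n\ge2}\ \sup_{\|f\|\le\sigma}\frac{R_n(T_n,f)}{R_n^*(f)+\sigma^2/n}.
\]

\begin{thm}\label{ThmFinite}
There are absolute constants $c,C>0$ such that, whenever $\tr(\Sigma)\le1$,
\[
c\,\sup_{d\ge1}\frac{D_d(1)}d\le\inf_T\mathcal C(T)\le\mathcal C(\hat f)\le C\sup_{d\ge1}\frac{D_d(1)}d.
\]
\end{thm}

Section \ref{SecSub} shows that Theorem \ref{ThmMain}(a) extends to sub-Gaussian designs under a decay condition, and that it is false for them in general. In particular, it cannot be derived from perturbation bounds that use only sub-Gaussianity.

\section{Analysis of the prediction error}

\subsection{Reduction to the empirical bias}
The next two lemmas use standard arguments and are proved in Appendix \ref{AppRed}. The first is an oracle inequality for ordered selection, cf.\ Kneip \cite{K94}, applied given the design as in \cite{BMR16}. The second is a change of norm as in \cite{HW22}.

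\begin{lemma}\label{LemCp}
For every design and every $\delta\in(0,1)$,
\[
(1-\delta)\,\E\big(\|\hat f-f\|_n^2\,|\,X_1,\dots,X_n\big)\le\min_{d\le\hat N}\Big\{\|\hat P_{>d}f\|_n^2+\frac{\sigma^2d}n\Big\}+\frac{6\sigma^2}{\delta n}.
\]
The minimum is at most $\|\hat P_{>d}f\|_n^2+(\sigma^2d+\|f\|^2)/n$ for every $d\ge0$.
\end{lemma}

\begin{lemma}\label{LemNorm}
Let $\tilde d\le\hat N$ be any random dimension and $g=\hat f_{\tilde d}-f$.

(a) Let $X$ be sub-Gaussian and $\delta\in(0,1)$. For all sufficiently large $n$,
\[
\big|\E\|g\|_\Sigma^2-\E\|g\|_n^2\big|\le\delta\Big(\E\|g\|_\Sigma^2+\E\|g\|_n^2+\frac{\|f\|^2+\sigma^2}n\Big).
\]

(b) If $X$ is Gaussian and $\tr(\Sigma)\le1$, then $\E\|g\|_\Sigma^2\le C(\E\|g\|_n^2+(\|f\|^2+\sigma^2)/n)$ for all $n$, with an absolute constant $C$.
\end{lemma}

These lemmas also show that choosing $d\le\hat N$ from the design and the true $f$ would not improve the constant in Theorem \ref{ThmMain}. It remains to bound $\E\|\hat P_{>d}f\|_n^2$.

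\subsection{The leading eigenvector}
For a symmetric matrix $L$ and $\theta>0$, let $b_\theta(L)$ be the unique $b>\lmax(L)$ with $\tr(b-L)^{-1}=\theta$. This is the upper barrier, or soft edge, of Batson, Spielman, and Srivastava \cite{BSS12} and Srivastava and Vershynin \cite{SV13}. It locates the top eigenvalue of a Gaussian rank-one update from both sides. In this subsection, $L$ is deterministic and $z,z'$ are independent standard Gaussian vectors.

\begin{lemma}\label{LemEdge}
Let $\lambda,\kappa>0$ and $w=\lmax(L+\lambda zz^T)$. Then $\E(b_{1/\lambda+\kappa}(L)-w)_+\le2/\kappa$. If $\kappa<1/\lambda$, then also $\E(w-b_{1/\lambda-\kappa}(L))_+\le2/\kappa$.
\end{lemma}

\begin{proof}
Let $l_a$ be the eigenvalues of $L$. Almost surely $w>\lmax(L)$, and for $u>\lmax(L)$ we have $w\le u$ if and only if $q(u):=z^T(u-L)^{-1}z\le1/\lambda$.

Let $x>0$ and $b=b_{1/\lambda+\kappa}(L)$. If $b-x\le\lmax(L)$, then $\PP(w\le b-x)=0$. Otherwise, Markov's inequality gives
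\[
\PP(w\le b-x)\le e^{x/(2\lambda)}\,\E e^{-xq(b-x)/2}=e^{x/(2\lambda)}\prod_a\Big(1-\frac x{b-l_a}\Big)^{1/2}\le e^{-\kappa x/2}.
\]
In the same way, for $b=b_{1/\lambda-\kappa}(L)$,
\[
\PP(w>b+x)\le e^{-x/(2\lambda)}\,\E e^{xq(b+x)/2}=e^{-x/(2\lambda)}\prod_a\Big(1+\frac x{b-l_a}\Big)^{1/2}\le e^{-\kappa x/2}.
\]
Integrate both bounds over $x>0$.
\end{proof}

The next lemma compares two columns of the design directly. All other columns are absorbed into $L$, which does not appear in the bound. For this reason, the upward shift of the empirical eigenvalues never has to be computed.

\begin{lemma}\label{LemLeak}
Let $0<\lambda'<\lambda$, and let $v$ be a leading unit eigenvector of $L+\lambda zz^T+\lambda'z'z'^T$. Then
\[
\lambda'\,\E\langle z',v\rangle^2\le\frac{15}{(\lambda'^{-1/2}-\lambda^{-1/2})^2}.
\]
\end{lemma}

\begin{proof}
Put $\nu=(\lambda\lambda')^{1/2}$, $\kappa=(1/\nu-1/\lambda)/3$, $A=L+\lambda zz^T$ and
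\[
b=\max\{\lmax(A),\,b_{1/\lambda+\kappa}(L)\}+1/\kappa.
\]
By interlacing, the $(a+1)$st largest eigenvalue of $A$ is at most the $a$th largest eigenvalue of $L$. Hence
\[
\tr(b-A)^{-1}\le\frac1{b-\lmax(A)}+\tr(b-L)^{-1}\le\frac1\lambda+2\kappa=\frac1\nu-\kappa,
\]
that is, $b_{1/\nu-\kappa}(A)\le b$. We apply the second part of Lemma \ref{LemEdge} to $z'$ given $z$, and then the first part to $z$. This yields
\[
\E\lmax(A+\nu z'z'^T)\le\E b+2/\kappa\le\E\lmax(A)+5/\kappa.
\]
On the other hand, evaluating the quadratic form at $v$ shows that
\[
\lmax(A+\nu z'z'^T)\ge\lmax(A+\lambda'z'z'^T)+(\nu-\lambda')\langle z',v\rangle^2\ge\lmax(A)+(\nu-\lambda')\langle z',v\rangle^2.
\]
The claim follows because $3\kappa(\nu-\lambda')=\lambda'(\lambda'^{-1/2}-\lambda^{-1/2})^2$.
\end{proof}

In particular, $n\E\hat\lambda_1\langle\hat u_1,u_k\rangle^2\le15(\rho_k-\rho_1)^{-2}$ for every $n$ and every $k$ with $\lambda_k<\lambda_1$. For simple $\lambda_1$, this is within a factor $60$ of the mean $\lambda_1^2\lambda_k/(\lambda_1-\lambda_k)^2$ of Anderson's limit law \cite{A63}.

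\subsection{Analysis of the bias}
For $j\le d$ with $\lambda_j>\lambda_{d+1}$, let
\[
\Gamma_{j,d}=\frac d{(\rho_{d+1}-\rho_j)^2}+\sum_{k>d}\frac1{(\rho_k-\rho_j)^2}.
\]
As in \cite{W18}, we compare PCR in dimension $d$ with the oracle in a smaller dimension $r$. Here the oracle bias appears with constant one.

\begin{thm}\label{ThmBias}
For all $n\ge1$, $f\in\HH$ and $1\le r\le d$ with $\lambda_r>\lambda_{d+1}$,
\[
\E\|\hat P_{>d}f\|_n^2\le B_r(f)+\frac{165}n\sum_{j\le r}f_j^2\,\Gamma_{j,d}.
\]
\end{thm}

\begin{proof}
For $d\ge n$ the left-hand side vanishes, so let $d<n$. Write $x_k=S_nu_k=\lambda_k^{1/2}z_k$, where the $z_k$ are independent standard Gaussian vectors in $\R^n$. The matrix $K=\sum_kx_kx_k^T$ has eigenpairs $(n\hat\lambda_a,\hat v_a)$, and its eigenvalues are almost surely distinct. With $Q=\sum_{a>d}\hat v_a\hat v_a^T$, we have $n\|\hat P_{>d}f\|_n^2=|QS_nf|^2$. Changing the sign of one $x_k$ preserves both $K$ and the joint law. Therefore
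\[
n\E\|\hat P_{>d}f\|_n^2=\sum_kf_k^2\,\E|Qx_k|^2.
\]
For $k>r$ we use $\E|Qx_k|^2\le n\lambda_k$. It remains to show that $\E|Qx_j|^2\le165\,\Gamma_{j,d}$ for a fixed $j\le r$.

\emph{Step 1: removing the other leading columns.} Let $\Pi$ be the projection onto $V=\{x_i:i\le d,\ i\ne j\}^\perp$, and put
\[
L=\sum_{k>d}\Pi x_k(\Pi x_k)^T,\qquad\ell=\lmax(L).
\]
The quadratic forms of $K$ and $L$ agree on $V\cap x_j^\perp$, which has codimension $d$. Thus $n\hat\lambda_{d+1}\le\ell$, and
\begin{equation}\label{EqQ}
|QS_ng|^2\le\ell\|g\|^2\qquad\text{for all }g\in\HH.
\end{equation}
Let $(w,v)$ be the leading eigenpair of $\Pi K\Pi=L+\lambda_j\Pi z_j(\Pi z_j)^T$. Let $(\bar w,\bar v)$ be the leading eigenpair of the same matrix with $\lambda_j$ replaced by $\bar\lambda=4(\rho_j+\rho_{d+1})^{-2}$. Set
\[
W=v^TLv,\qquad\bar W=\bar v^TL\bar v,\qquad G=\sum_{k>d}(\rho_k-\rho_j)^{-2}.
\]
Given the $x_i$ that define $V$, the vectors $\Pi z_k$ with $k=j$ or $k>d$ are independent and standard Gaussian in $V$. For each $k>d$ we apply Lemma \ref{LemLeak} to the pair $\Pi z_j,\Pi z_k$, conditioning on the other columns. Since $\rho_k-\bar\lambda^{-1/2}\ge(\rho_k-\rho_j)/2$, summing over $k$ gives
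\begin{equation}\label{EqW}
\E W\le15\,G,\qquad\E\bar W\le60\,G.
\end{equation}

\emph{Step 2: an approximate eigenvector of $K$.} Let $c_k=\langle x_k,v\rangle$. These numbers vanish for $k\le d$, $k\ne j$, and they satisfy $\sum_{k>d}c_k^2=W$ and $c_j^2+W=w$. Moreover,
\[
Kv=\sum_kc_kx_k=wv+e,\qquad e=\sum_kc_k(I-\Pi)x_k.
\]
Given $V$, the vectors $(I-\Pi)z_k$ with $k=j$ or $k>d$ are independent and standard Gaussian in $V^\perp$, and they are independent of $w$ and the $c_k$. Hence
\begin{equation}\label{Eqe}
\E\frac{|e|^2}w=(d-1)\,\E\frac{\sum_k\lambda_kc_k^2}w\le d\lambda_j.
\end{equation}

\emph{Step 3: a dichotomy.} If $\ell\le2\bar W$, then $|Qx_j|^2\le2\bar W$ by \eqref{EqQ}. Suppose instead that $\ell>2\bar W$, and put $\gamma=\lambda_j/\bar\lambda-1$. Since $\bar w\ge\ell$,
\[
w\ge\bar v^TK\bar v=\bar w+\gamma(\bar w-\bar W)\ge\ell+\gamma\ell/2.
\]
For $a>d$ we have $(n\hat\lambda_a-w)\langle\hat v_a,v\rangle=\langle\hat v_a,e\rangle$ and $n\hat\lambda_a\le\ell$. It follows that
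\[
|QKv|\le\frac\ell{w-\ell}|e|\le\frac2\gamma|e|.
\]
Now $c_jQx_j=QKv-QS_n\sum_{k>d}c_ku_k$, so \eqref{EqQ} gives $c_j^2|Qx_j|^2\le8\gamma^{-2}|e|^2+2\ell W$. We add $W|Qx_j|^2\le\ell W$ and divide by $w\ge\ell$. In both cases we arrive at
\[
|Qx_j|^2\le\frac{8|e|^2}{\gamma^2w}+3W+2\bar W.
\]
Finally, $\gamma\ge(\rho_{d+1}-\rho_j)/\rho_j$. By \eqref{EqW} and \eqref{Eqe}, the expectation of the right-hand side is at most $8d(\rho_{d+1}-\rho_j)^{-2}+165\,G$.
\end{proof}

\subsection{Upper bounds for the prediction error}
Given $r\ge1$ and $u>0$, we use the dimension $d=\#\{k:\rho_k\le\rho_r+u\}$. Then $\rho_{d+1}-\rho_r>u$, and comparing the definitions term by term gives
\begin{equation}\label{EqChoice}
r\le d\le D_r(u),\qquad u^2\,\Gamma_{r,d}\le D_r(u).
\end{equation}

\begin{proof}[Proof of Theorem \ref{ThmMain}(a)]
We may assume $\Lambda_s<\infty$. Fix $t>0$ such that $\Lambda(t):=\limsup_{r\to\infty}D_r(t\lambda_r^s)/r$ is finite. Let $r=r(n)\to\infty$ be a minimiser in $R_n^\circ(f)$. Choose $d$ as above with $u=t\lambda_r^s$, and put $D=D_r(u)$.

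For $\rho\ge\rho_{d+1}$, the function $x\mapsto x^{2s}(\rho-x)$ is log-concave on $[\rho_1,\rho_r]$, so its minimum is at an endpoint. Together with \eqref{EqChoice}, this yields
\[
\lambda_j^{2s}\Gamma_{j,d}\le\lambda_1^{2s}\Gamma_{1,d}+\lambda_r^{2s}\Gamma_{r,d}\le\lambda_1^{2s}\Gamma_{1,d}+D/t^2\qquad\text{for all }j\le r.
\]
For fixed $j$ and large $d$, \eqref{EqFar} gives $\Gamma_{j,d}\le4(d\lambda_{d+1}+\sum_{k>d}\lambda_k)$, which tends to zero. By dominated convergence,
\[
\sum_{j\le r}f_j^2\,\Gamma_{j,d}=\sum_{j\le r}h_j^2\lambda_j^{2s}\Gamma_{j,d}=o(D).
\]
Theorem \ref{ThmBias} now shows that
\begin{equation}\label{EqUpper}
\E\|\hat P_{>d}f\|_n^2+\frac{\sigma^2d}n\le(1+o(1))\Big(B_r(f)+\frac{\sigma^2D}n\Big)\le(\Lambda(t)+o(1))R_n^\circ(f).
\end{equation}
Since $nR_n^\circ(f)\to\infty$, the terms of order $1/n$ in Lemmas \ref{LemCp} and \ref{LemNorm}(a) are negligible. These lemmas give
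\[
\limsup_{n\to\infty}\frac{R_n(\hat f,f)}{R_n^\circ(f)}\le\frac{1+\delta}{(1-\delta)^2}\,\Lambda(t).
\]
Let $\delta\downarrow0$ and $t\downarrow0$, and recall that $R_n^\circ\le R_n^*$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{ThmFinite}]
Let $r$ be a minimiser in $R_n^\circ(f)$. If $r=0$, take $d=0$, for which $\E\|\hat P_{>d}f\|_n^2=B_0(f)$. Otherwise choose $d$ as above with $u=1$. Since $\Gamma_{j,d}\le\Gamma_{r,d}$ for $j\le r$ and $\|f\|\le\sigma$, Theorem \ref{ThmBias} and \eqref{EqChoice} give
\[
\E\|\hat P_{>d}f\|_n^2+\frac{\sigma^2d}n\le B_r(f)+\frac{166\,\sigma^2D_r(1)}n\le166\,\frac{D_r(1)}r\,R_n^\circ(f).
\]
Apply Lemma \ref{LemCp} with $\delta=1/2$ and Lemma \ref{LemNorm}(b).
\end{proof}

\subsection{Lower bounds for the prediction error}
The lower bounds come from the Fisher information for small rotations of the eigenbasis. For information bounds on eigenvectors in the absence of responses, see \cite{KLN20}.

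\begin{proposition}\label{PropLower}
Let $f\in U_d$ with $f_d\ne0$, let $\mathcal V$ be a neighbourhood of $f$ in $U_d$, and let $t>0$. Every sequence of estimators satisfies
\[
\liminf_{n\to\infty}\ \sup_{g\in\mathcal V}\ nR_n(T_n,g)\ge\sigma^2\,\frac{D_d(t)-4t^2\tr(\Sigma)}{1+9\sigma^2t^2/f_d^2}.
\]
\end{proposition}

\begin{proof}
Fix $p>d$. For $\vartheta\in\R^p$, let
\[
O_\vartheta=\exp\Big(\sum_{d<k\le p}\vartheta_k(u_k\otimes u_d-u_d\otimes u_k)\Big),\qquad\psi(\vartheta)=O_\vartheta\Big(f+\sum_{j\le d}\vartheta_ju_j\Big).
\]
Consider the submodel with covariance $\Sigma_\vartheta=O_\vartheta\Sigma O_\vartheta^*$ and slope $\psi(\vartheta)$. The pair $(Y,P_{\le p}X)$ forms a smooth non-degenerate Gaussian family. The remaining part $P_{>p}X$ is independent of it and has a fixed law.

At $\vartheta=0$ we have $\partial_j\psi=u_j$ and $\partial_j\Sigma_\vartheta=0$ for $j\le d$, while
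\[
\partial_k\psi=f_du_k,\qquad\partial_k\Sigma_\vartheta=(\lambda_d-\lambda_k)(u_k\otimes u_d+u_d\otimes u_k)\qquad\text{for }d<k\le p.
\]
The Fisher information is the sum of that of $Y$ given $X$ and that of $X$. At zero it is therefore diagonal, with entries
\[
I_j=\frac{\lambda_j}{\sigma^2},\qquad I_k=\frac{f_d^2\lambda_k}{\sigma^2}+\frac{(\lambda_d-\lambda_k)^2}{\lambda_d\lambda_k}.
\]
The local asymptotic minimax theorem \cite[Theorem 8.11]{V98} implies that, for every neighbourhood $\Theta$ of zero,
\[
\liminf_{n\to\infty}\ \sup_{\vartheta\in\Theta}\ n\E_\vartheta\|P_{\le p}T_n-\psi(\vartheta)\|_\Sigma^2\ge\sum_{i\le p}\frac{\|\partial_i\psi(0)\|_\Sigma^2}{I_i}.
\]
As $\vartheta\to0$, we have $\Sigma_\vartheta\ge(1-o(1))\Sigma$, and eventually $O_\vartheta^*\psi(\vartheta)\in\mathcal V$. We shrink $\Theta$ and then let $p\to\infty$. The lower limit in the proposition is thus at least
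\[
\sigma^2d+\sigma^2\sum_{k>d}\Big(1+\frac{\sigma^2}{f_d^2}\,\frac{(\rho_k^2-\rho_d^2)^2}{\rho_d^2}\Big)^{-1}.
\]
If $\rho_k\le2\rho_d$, then $(\rho_k^2-\rho_d^2)^2/\rho_d^2\le9(\rho_k-\rho_d)^2$, so the $k$th summand is at least
\[
\frac{\min\{1,t^2/(\rho_k-\rho_d)^2\}}{1+9\sigma^2t^2/f_d^2}.
\]
By \eqref{EqFar}, the other indices contribute at most $4t^2\tr(\Sigma)$ to $D_d(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}(b)]
For $0<a<\Lambda_s$ and $N\ge2$, let
\[
\mathcal G_{a,N}=\{h\in\HH:R_n(T_n,\Sigma^sh)>aR_n^*(\Sigma^sh)\text{ for some }n\ge N\}.
\]
For fixed $O$, the conditional density of $\mathbf Y$ is continuous in the slope, so the risk is lower semicontinuous by Fatou's lemma. The same then holds for the supremum $R_n(T_n,\cdot)$. Since $R_n^*$ is continuous, $\mathcal G_{a,N}$ is open.

To see that it is dense, let $h^0$ have finitely many non-zero coefficients and let $\eta>0$. Choose $t>0$ with $a(1+9\sigma^2t^2/\eta^2)<\Lambda_s$. Since $\limsup_dD_d(t\lambda_d^s)/d\ge\Lambda_s$, there is a $d$ with $h^0\in U_{d-1}$ and
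\[
D_d(t\lambda_d^s)-4t^2\lambda_d^{2s}\tr(\Sigma)>a(1+9\sigma^2t^2/\eta^2)\,d.
\]
We apply Proposition \ref{PropLower} to $f=\Sigma^s(h^0+\eta u_d)$, with $t\lambda_d^s$ in place of $t$. The resulting bound exceeds $a\sigma^2d$, whereas
\begin{equation}\label{EqOracleParam}
\sup_{g\in U_d}nR_n^*(g)\le\frac{\sigma^2dn}{n-d-1}\longrightarrow\sigma^2d.
\end{equation}
Hence every neighbourhood of $h^0+\eta u_d$ meets $\mathcal G_{a,N}$, which proves density.

Now intersect the sets $\mathcal G_{a,N}$ over all rational $a$ and all $N$, and remove the closed nowhere dense sets $U_d$. Baire's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{ThmFinite}]
Apply Proposition \ref{PropLower} with $f=\sigma u_d/2$ and $t=1/4$. Since $D_d(1/4)\ge\max\{1,D_d(1)/16\}$, its right-hand side is at least $c\sigma^2D_d(1)$ with an absolute constant $c>0$. By \eqref{EqOracleParam}, we get $\mathcal C(T)\ge cD_d(1)/(d+1)$ for every $d$.
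\end{proof}

\section{Applications and extensions}

\subsection{Applications}\label{SecAppl}
Suppose that there is an integer $M$ such that $\lambda_{Md}\le\lambda_d/4$ for all large $d$. Let $N_d(t)=\#\{k:\rho_k\le\rho_d+t\lambda_d^s\}$. For $t<u$ and large $d$, \eqref{EqFar} gives
\[
N_d(t)\le D_d(t\lambda_d^s)\le N_d(u)+Mdt^2/u^2+4t^2\lambda_d^{2s}\tr(\Sigma).
\]
Consequently,
\begin{equation}\label{EqCount}
\Lambda_s=\lim_{t\downarrow0}\ \limsup_{d\to\infty}\frac{N_d(t)}d\le M.
\end{equation}
Without such a condition, $\Lambda_s$ can be infinite. This happens for all $s$ if the successive multiplicities $m_l$ are such that $m_l/(m_1+\dots+m_{l-1})$ is unbounded.

\subsubsection{Regular decay}
Every index counted by $N_d(t)$ satisfies $\lambda_k\ge(1-o(1))\lambda_d$. Hence \eqref{EqCount} gives $\Lambda_s=1$ if $j\lambda_j$ is eventually non-increasing. This covers exponential decay, polynomial decay and the convex structures of \cite{W18}. It also gives $\Lambda_s=1$ if $\lambda_j\sim cj^{-\alpha}$ with $\alpha>1$, whatever the multiplicities are.

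\subsubsection{Approximate polynomial decay}
Suppose that, for some $\alpha>1$ and $C_{ev}>1$,
\begin{equation}\label{EqPoly}
C_{ev}^{-1}j^{-\alpha}\le\lambda_j\le C_{ev}j^{-\alpha}\qquad\text{for all }j\ge1.
\end{equation}

\begin{corollary}
Under \eqref{EqPoly}, we have $\Lambda_s\le C_{ev}^{2/\alpha}$, and this value is attained.
\end{corollary}

\begin{proof}
Put $q=C_{ev}^{2/\alpha}$. If $\lambda_k\ge(1-o(1))\lambda_d$, then $k\le(q+o(1))d$, so the bound follows from \eqref{EqCount}. Equality holds if $\lambda_j=q^{-\alpha(l+1/2)}$ for $q^l\le j<q^{l+1}$, $l\ge0$.
\end{proof}

The case $q=2$ is a Gaussian wavelet series with geometrically decaying level variances. There the loss is exactly a factor of two.

\subsubsection{The critical spacing}
The spacing condition of \cite{HH07} is $\lambda_j-\lambda_{j+1}\ge cj^{-\alpha-1}$. Much smaller gaps suffice for PCR to match the oracle, but simple eigenvalues alone do not.

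\begin{corollary}
Suppose that \eqref{EqPoly} holds and that $\lambda_j-\lambda_{j+1}\ge cj^{-\beta}$ for all $j$. If
\[
\beta\le1+(3/2+s)\alpha,
\]
then $\Lambda_s=1$. For every larger $\beta$, there is a sequence that satisfies both conditions with suitable constants and has $\Lambda_s=2$.
\end{corollary}

\begin{proof}
In the first case, $\rho_{j+1}-\rho_j\ge(\lambda_j-\lambda_{j+1})/(2\lambda_j^{3/2})\ge c'\lambda_d^s/d$ for $d\le j\le Md$. Thus $N_d(t)\le(1+t/c')d$ for large $d$. In the second case, take $\lambda_j=2^{-\alpha\lfloor\log_2j\rfloor}+j^{1-\beta}$. On the dyadic block starting at $d=2^l$, the numbers $\rho_j$ vary by $O(d^{3\alpha/2+1-\beta})=o(\lambda_d^s)$. Between blocks they jump by a factor tending to $2^{\alpha/2}$. In both cases, apply \eqref{EqCount}.
\end{proof}

\subsection{Sub-Gaussian designs}\label{SecSub}
We now use the design assumption of \cite{W18} and keep the Gaussian errors. The formula for $R_n^*$ is specific to Gaussian designs, so the benchmark is $R_n^\circ$. The following result is proved in Appendices \ref{AppSubA} and \ref{AppSubB}.

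\begin{proposition}\label{PropSub}
(a) Let $X$ be sub-Gaussian with $\sum_{k>d}\lambda_k=O(d\lambda_{d+1})$. Then every nonparametric $f\in\Sigma^s\HH$ satisfies
\[
\limsup_{n\to\infty}\frac{\E\|\hat f-f\|_\Sigma^2}{R_n^\circ(f)}\le\Lambda_s.
\]

(b) There are a sub-Gaussian design with $\Lambda_0=1$ and a nonparametric $f$ for which this upper limit is infinite. It remains infinite if $\hat d$ is replaced by any random dimension $\tilde d\le\hat N$.
\end{proposition}

Part (a) applies under \eqref{EqPoly} and under exponential decay. The design in (b) is a mixture of two Gaussians. Its small eigenvalues shift the empirical spectrum of only one mixture component, which changes the order of the principal components.

\appendix
\section{Additional proofs}

\subsection{Proofs of Lemmas \ref{LemCp} and \ref{LemNorm}}\label{AppRed}

\begin{proof}[Proof of Lemma \ref{LemCp}]
Condition on the design. Put $\theta_a=\langle S_nf,\hat v_a\rangle/\sigma$ and $\xi_a=\langle\boldsymbol\epsilon,\hat v_a\rangle/\sigma$, so that the $\xi_a$ are independent standard normal. The normalised loss is
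\begin{equation}\label{EqLoss}
F(d):=\frac n{\sigma^2}\|\hat f_d-f\|_n^2=\sum_{a>d}\theta_a^2+\sum_{a\le d}\xi_a^2.
\end{equation}
The index $\hat d$ minimises $J(d)=\sum_{a>d}(\theta_a^2+2\theta_a\xi_a)+\sum_{a\le d}(2-\xi_a^2)$ over $d\le\hat N$, and $\E J(d)=\E F(d)$. Furthermore,
\[
(1-\delta)F(d)-J(d)=\sum_{a>d}(-2\theta_a\xi_a-\delta\theta_a^2)+\sum_{a\le d}\big((2-\delta)\xi_a^2-2\big).
\]
Each summand $Z$ of the first sum has $\E e^{\delta Z/2}=1$. Each summand of the second has $\E e^{\delta Z/4}=e^{-\delta/2}(1-\delta+\delta^2/2)^{-1/2}\le1$. By the maximal inequality for non-negative supermartingales, the maxima over $d$ of the two sums have expectations at most $2/\delta$ and $4/\delta$. Thus
\[
(1-\delta)\E F(\hat d)\le\min_{d\le\hat N}\E F(d)+6/\delta.
\]
The last claim follows from $\|\hat P_{>\hat N}f\|_n^2\le\|f\|^2/n$.
\end{proof}

For $\mu>0$, let
\[
\zeta(\mu)=\|(\Sigma+\mu)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\mu)^{-1/2}\|_\infty,\qquad\mathcal N(\mu)=\sum_k\frac{\lambda_k}{\lambda_k+\mu}.
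\]
We apply \cite[Theorem 9]{KL17} to $(\Sigma+\mu)^{-1/2}X$. It shows that, for $x\ge1$, with probability at least $1-e^{-x}$,
\begin{equation}\label{EqKL}
\zeta(\mu)\le C\max\Big\{\sqrt{\frac{\mathcal N(\mu)+x}n},\ \frac{\mathcal N(\mu)+x}n\Big\},
\end{equation}
where $C$ depends only on the sub-Gaussian constant.

\begin{proof}[Proof of Lemma \ref{LemNorm}]
We have $\hat P_{>\tilde d}\,g=-\hat P_{>\tilde d}f$. Since $\tilde d\le\hat N$, we also have $\|\hat P_{\le\tilde d}\,g\|^2\le n\|\hat P_{\le\tilde d}\,g\|_n^2$. Hence
\[
\|g\|^2\le\|f\|^2+\min\{n\|g\|_n^2,\,|\boldsymbol\epsilon|^2\},
\]
and therefore
\begin{equation}\label{EqChange}
\big|\|g\|_\Sigma^2-\|g\|_n^2\big|\le\zeta(\mu)\big(\|g\|_\Sigma^2+n\mu\|g\|_n^2+\mu\|f\|^2\big).
\end{equation}

For (a), take $\mu=1/n$. By dominated convergence, $\mathcal N(1/n)/n=\sum_k\lambda_k/(n\lambda_k+1)\to0$. By \eqref{EqKL}, the event $\{\zeta(\mu)>\delta/2\}$ then has exponentially small probability. Off this event we use \eqref{EqChange}. On it we use
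\[
\|g\|_\Sigma^2+\|g\|_n^2\le(\lambda_1+\tr\hat\Sigma)(\|f\|^2+|\boldsymbol\epsilon|^2)
\]
and the Cauchy--Schwarz inequality.

For (b), take $\mu=C_0/n$ with a large absolute constant $C_0$. Then $\mathcal N(\mu)\le n/C_0$, so $\PP(\zeta(\mu)>1/2)\le e^{1-cn}$. Off this event we use \eqref{EqChange}. The event itself contributes at most $Ce^{-cn/2}(\|f\|^2+n\sigma^2)$.
\end{proof}

\subsection{Proof of Proposition \ref{PropSub}(a)}\label{AppSubA}
Choose $t$, $r$ and $d$ as in the proof of Theorem \ref{ThmMain}(a), so that $d=O(r)=o(n)$. It suffices to establish \eqref{EqUpper}. Let $\mu=\lambda_{d+1}$ and $\zeta=\zeta(\mu)$. Since $\mathcal N(\mu)=O(d)$, integrating \eqref{EqKL} gives $\E\zeta^2(1+2\zeta)\le Cd/n$.

The operators $A=\mu(\Sigma+\mu)^{-1}$ and $\hat A=\mu(\hat\Sigma+\mu)^{-1}$ satisfy $\|A-\hat A\|_\infty\le2\zeta$. Indeed, this norm is always at most one, and it is at most $\zeta/(1-\zeta)$ if $\zeta\le1/2$. For $q\le r$, the eigenvalues of $A$ belonging to $u_q$ and $u_{d+1}$ differ by
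\[
\frac{\lambda_q-\mu}{2(\lambda_q+\mu)}\ge\frac{\rho_{d+1}-\rho_q}{2\rho_{d+1}}.
\]
By Weyl's inequality and the Davis--Kahan theorem, $\|\hat P_{>d}P_{\le q}\|_\infty$ is at most $2\|A-\hat A\|_\infty$ divided by this gap. Moreover, $\hat\Sigma\le\Sigma+\zeta(\Sigma+\mu)$ implies $\hat\lambda_{d+1}\le(1+2\zeta)\mu$. For $g\in U_q$ we obtain
\[
\E\|\hat P_{>d}g\|_n^2\le\frac{Cd\,\|g\|^2}{n(\rho_{d+1}-\rho_q)^2}.
\]

Now let $q=\#\{j:\rho_j\le\rho_r/2\}$, which tends to infinity. For $g=P_{\le q}f$, the bound is at most $4C\lambda_r\|f\|^2d/n=o(d/n)$. For $g=(P_{\le r}-P_{\le q})f$, we use it with $r$ in place of $q$. Since $\|g\|^2\le(4\lambda_r)^{2s}\|P_{>q}h\|^2$ and $\rho_{d+1}-\rho_r>t\lambda_r^s$, the result is again $o(d/n)$. Finally, $\E\|\hat P_{>d}P_{>r}f\|_n^2\le B_r(f)$. The triangle inequality in $L^2$ gives \eqref{EqUpper}.\qed

\subsection{Proof of Proposition \ref{PropSub}(b)}\label{AppSubB}
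By rescaling $f$, we may take $\sigma=1$.

\emph{The spectrum.} Let $\lambda_1=1$ and $r_1=2$. Stage $i\ge1$ starts at the index $r=r_i$. Put $m=(i+1)r$ and $M=4^im$, and fix $a\in(0,1)$ with $M(i+1)^a<M+2^{-i}$. For a small $\tau=\tau_i>0$, let
\[
\lambda_k=\tau\min\{(m/k)^a,\,m/k\},\qquad r\le k\le p,
\]
where $p$ is the first index with $\sum_{m<k\le p}\lambda_k\ge2^{-i}$. Set $r_{i+1}=p+1$. In every stage we require $m\lambda_r\le\lambda_{r-1}^2/4$. This makes the sequence decreasing and summable, and it gives $\sum_{i'>i}\lambda_{r_{i'}}\le\tau^2$. The further smallness conditions on $\tau$ below depend only on the earlier stages.

Let $r\le d\le p$. Within the stage, $\rho_k/\rho_d\ge(k/d)^{a/2}$ for $k\ge d$, and beyond it $\rho_k\ge2\rho_d$. Hence at most $4^{1/a}d$ indices have $\rho_k<2\rho_d$. Those among them with $k>(1+1/i)d$ satisfy $\rho_k-\rho_d\ge c_i\tau^{-1/2}$, where $c_i>0$ does not depend on $\tau$. For small $\tau$, \eqref{EqFar} gives $D_d(1)\le(1+2/i)d+4\tr(\Sigma)$. Thus $\Lambda_0=1$.

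\emph{The design and the slope.} Let $\HH_1$ be the closed span of the $u_{r_i}$, and let $\HH_2=\HH_1^\perp$. Project an $N(0,2\Sigma)$ vector onto $\HH_1$ or $\HH_2$ according to an independent fair coin, and call the result $X$. Then $X$ is sub-Gaussian with covariance $\Sigma$, and $\hat\Sigma$ leaves both subspaces invariant. Let $f=\sum_i2^{-i}u_{r_i}$.

\emph{The order of the empirical components.} In stage $i$, take $n=\lceil M/\tau\rceil$. The following limits hold in probability as $\tau\to0$, uniformly over the later stages.

On $\HH_1$, the first $i$ standardised coordinates obey the law of large numbers, and the remaining coordinates have empirical trace $O_\PP(\tau^2)$. Hence the $i$th eigenvalue of $n\hat\Sigma$ on $\HH_1$ tends to $M(i+1)^a$. Its eigenvector $\hat u$ is orthogonal to the preceding ones, which tend to $\pm u_{r_1},\dots,\pm u_{r_{i-1}}$, and its squared norm in the remaining coordinates is $O_\PP(\tau)$. Thus $\langle f,\hat u\rangle^2\to4^{-i}$.

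On $\HH_2$, let $V$ be the span of the $m-i$ vectors $x_k=S_nu_k$ with $k\le m$ and $u_k\in\HH_2$. On $V$, the sum of the corresponding matrices $x_kx_k^T$ is at least $(1-o_\PP(1))n\tau$. Given $V$ and the coins, the compression of $\sum_{m<k\le p}x_kx_k^T$ to $V$ has mean at least $2^{1-i}I$ and entries of variance $O(\tau)$. So $n\hat\Sigma$ has $m-i$ eigenvalues on $\HH_2$ that are at least $M+2^{1-i}-o_\PP(1)$.

\emph{Conclusion.} Take $\tau$ small. By the choice of $a$, with probability at least $1/2$ the vector $\hat u$ is not among the first $m-i$ empirical eigenvectors, and its squared signal coefficient in \eqref{EqLoss} is at least $4^{-i}M/2=m/2$. On this event, simultaneously for all $d\le\hat N$,
\[
n\|\hat f_d-f\|_n^2\ge\min\{m/2,\ \xi_1^2+\dots+\xi_{m-i}^2\}.
\]
The $\xi$'s are independent of the design, and $m-i\ge m/2$. Hence $n\E\|\hat f_{\tilde d}-f\|_n^2\ge cm$ with an absolute constant $c>0$. On the other hand, $nR_n^\circ(f)\le r+n\tau^2\le2r$ for small $\tau$. Since $m/r=i+1\to\infty$, Lemma \ref{LemNorm}(a) completes the proof.\qed

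\end{document}
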